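\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\bA}{\bm{A}}\newcommand{\bB}{\bm{B}}\newcommand{\bE}{\bm{E}}
\newcommand{\bF}{\bm{F}}\newcommand{\bG}{\bm{G}}\newcommand{\bI}{\bm{I}}
\newcommand{\bL}{\bm{L}}\newcommand{\bM}{\bm{M}}\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}\newcommand{\bR}{\bm{R}}\newcommand{\bS}{\bm{S}}
\newcommand{\bU}{\bm{U}}\newcommand{\bV}{\bm{V}}\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}\newcommand{\bZ}{\bm{Z}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fro}{\mathsf{F}}\newcommand{\op}{\mathsf{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\rank}{rank}
\let\tilde\widetilde

\theoremstyle{plain}\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
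\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\title{Scaled Subgradient Methods for Low-Rank Matrix Recovery:\\
A Short Convergence Proof Without Optimal Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tong, Ma and Chi proved that the scaled subgradient method recovers a low-rank matrix at a local linear rate that does not depend on the condition number of the matrix. Their proof relies on the existence of an optimal alignment between factorizations, a Procrustes-type inequality, perturbation bounds for pseudo-inverses, and properties of the partial Frobenius norm. We give a short, self-contained proof that needs none of these results. It rests on one identity, which writes the reconstruction error as a sum of two terms, and on an explicit factorization in which these terms are orthogonal. The assumptions, the initialization radius and the stepsizes are those of the original theorem, and the constant in the rate improves from $0.16$ to $0.3$. One more paragraph gives the companion theorem for noisy observations.
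\end{abstract}

\section{Introduction}

A standard way to estimate a rank-$r$ matrix $\bX_\star\in\RR^{n_1\times n_2}$ from corrupted measurements is to solve
\begin{align}
\mathop{\mathrm{minimize}}_{\bL\in\RR^{n_1\times r},\,\bR\in\RR^{n_2\times r}}\quad f(\bL\bR^\top),\label{eq:opt}
\end{align}
where $f$ is a convex but nonsmooth loss, such as the $\ell_1$ norm of the residuals. The plain subgradient method for \eqref{eq:opt} slows down when $\bX_\star$ is ill-conditioned. Tong, Ma and Chi \cite{TMC21b} removed this effect by preconditioning each factor with the inverse Gram matrix of the other. Their main theorem says that the resulting scaled subgradient method (\texttt{ScaledSM}), started near $\bX_\star$, converges linearly at a rate determined by $f$ alone.

The theorem measures progress in a weighted distance, defined as an infimum over all changes of basis $\bQ\in\GL(r)$ in the factors. Its proof imports four lemmas from \cite{TMC21a}, which serve two purposes.
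\begin{itemize}
\item Two lemmas deal with the infimum. One shows that it is attained, although $\GL(r)$ is not compact. The other bounds it by $\|\bL\bR^\top-\bX_\star\|_\fro$, by passing to balanced factors and a symmetric dilation and then analyzing an orthogonal Procrustes problem, as in \cite{TBS16}.
\item Two lemmas deal with the error terms in one iteration. They give perturbation bounds for pseudo-inverses and variational properties of the partial Frobenius norm.
\end{itemize}
The aim of this paper is to prove the full theorem without these lemmas.

\subsection{Main contributions}

Write the truth through its SVD as $\bU_\star\bSigma_\star\bV_\star^\top$, and write the iterate as $\bX=\bU\bSigma_\star\bV^\top$ with the \emph{same} middle factor. Then
\begin{align}
\bX-\bX_\star=\bA\bV_\star^\top+\bU\bB^\top,\qquad\text{where}\quad \bA=(\bU-\bU_\star)\bSigma_\star,\quad \bB=(\bV-\bV_\star)\bSigma_\star,\label{eq:identity}
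\end{align}
and the weighted distance is the infimum of the Euclidean length of $(\bA,\bB)$ over all such representations. The proof consists of two observations about \eqref{eq:identity}.
\begin{itemize}
\item \emph{An explicit factorization replaces the Procrustes argument.} If we normalize $\bV$ by $\bV^\top\bV_\star=\bI$, the two terms in \eqref{eq:identity} are orthogonal. The Pythagorean theorem then bounds the weighted distance by $\|\bX-\bX_\star\|_\fro/0.97$. The constant used in \cite{TMC21b} is $(\sqrt2+1)^{1/2}\approx1.55$.
\item \emph{One rough estimate handles an iteration.} The inner product of the scaled subgradient with $(\bA,\bB)$ equals the inner product of the subgradient of $f$ with \eqref{eq:identity}, up to one remainder of rank at most $2r$. A scalar inequality bounds this remainder. The estimate holds in every nearby factorization, so we never need an optimal one.
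\end{itemize}
Table~\ref{tab:comparison} compares the two proofs. Ours uses only elementary facts about singular values and the definition of a subgradient.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
\hline
Task & Proof in \cite{TMC21b}, using \cite{TMC21a} & This paper\\
\hline\hline
choosing a factorization & existence of an optimal alignment & not needed\\
distance versus matrix error & dilation and Procrustes analysis & Pythagorean theorem\\
effect of the preconditioners & perturbation of pseudo-inverses & $|s^{-1}-s|\le3|1-s|$ for $s\ge\frac12$\\
size of the subgradient & partial Frobenius norm & subgradient inequality\\
\hline
rate constant (exact; noisy) & $0.16$; $0.13$ & $0.3$; $0.3$\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs. A rate constant $\gamma$ means that the bound on the squared distance shrinks by the factor $1-\gamma/\chi_f^2$ per iteration, with $\chi_f$ as in Section~\ref{sec:assumptions}.}\label{tab:comparison}
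\end{table}

\subsection{Related work}

\paragraph{Subgradient methods under sharpness.} The two stepsize schedules and their linear rates for sharp convex functions go back to Polyak \cite{Pol69} and Goffin \cite{Gof77}. They were extended to weakly convex functions in \cite{DDMP18} and applied to low-rank recovery in \cite{CCD21,LZSV20}. Like \cite{TMC21b}, we follow the classical outline of expanding a squared distance and then solving a scalar recursion.

\paragraph{Scaled first-order methods.} The closest work is \cite{TMC21b}, and we know of no other proof of its theorem as stated. The algorithm and the form of the guarantees are taken from there. The weighted distance, and the use of the covariance of the update under $\GL(r)$, come from \cite{TMC21a,TMC21b}; see \cite{MLC21} for alignment by invertible matrices in the unweighted case. Later analyses build on the same tools. The overparameterized extension in \cite{GCV25} uses a modified distance and further perturbation bounds, and the analysis of scaled gradient descent in \cite{LH26} invokes the local theory of \cite{TMC21a}. The normalization $\bV^\top\bV_\star=\bI$ is the familiar way of writing a subspace as a graph over a reference subspace; see e.g.~\cite{Ste73}. What we add is its use to bound the weighted distance.

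\paragraph{Gauss--Newton subgradient methods.} Davis and Jiang \cite{DJ22} and D\'iaz, Jiang and Labassi \cite{DJL25} analyze other preconditioners for general composite problems. They track the error in the image space, which here would be $\|\bL\bR^\top-\bX_\star\|_\fro$. Their results concern different algorithms, and this error need not decrease in a step of \texttt{ScaledSM} (Remark~\ref{rem:example}).

\subsection{Paper organization and notation}

Section~\ref{sec:formulation} recalls the algorithm, Section~\ref{sec:guarantees} states the guarantees, and Section~\ref{sec:discussion} comments on the scope of the argument. The appendix contains the complete proofs.

\paragraph{Notation.} Matrices are set in bold. We write $\|\cdot\|_\fro$ and $\|\cdot\|_\op$ for the Frobenius and spectral norms, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $\GL(r)$ for the invertible $r\times r$ matrices. If $\bZ$ has full column rank, then $\bP_{\bZ}$ is the orthogonal projection onto its column space, and
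\[
\tilde\bZ:=\bZ(\bZ^\top\bZ)^{-1}.
\]
Thus $\tilde\bZ$ has the same singular vectors as $\bZ$ and the reciprocal singular values, and $\tilde{\bZ\bG}=\tilde\bZ\bG^{-\top}$ for every invertible $\bG$.

\section{Problem Formulation and Algorithms}\label{sec:formulation}

\subsection{Problem formulation}

Let $\bX_\star=\bU_\star\bSigma_\star\bV_\star^\top$ be a compact SVD of the rank-$r$ target, and let $\sigma:=\sigma_r(\bX_\star)$ be its smallest nonzero singular value. Put $\bL_\star:=\bU_\star\bSigma_\star^{1/2}$, $\bR_\star:=\bV_\star\bSigma_\star^{1/2}$ and $\bF_\star:=(\bL_\star,\bR_\star)$. For a pair of factors $\bF=(\bL,\bR)$, the weighted distance of \cite{TMC21a} is given by
\begin{align}
\dist^2(\bF,\bF_\star):=\inf_{\bQ\in\GL(r)}\ \big\|(\bL\bQ-\bL_\star)\bSigma_\star^{1/2}\big\|_\fro^2+\big\|(\bR\bQ^{-\top}-\bR_\star)\bSigma_\star^{1/2}\big\|_\fro^2.\label{eq:dist}
\end{align}

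\subsection{Scaled subgradient method}

At the iterate $\bF_t=(\bL_t,\bR_t)$, with product $\bX_t:=\bL_t\bR_t^\top$, the method picks any $\bS_t\in\partial f(\bX_t)$ and sets
\begin{align}
\bL_{t+1}:=\bL_t-\eta_t\bS_t\bR_t(\bR_t^\top\bR_t)^{-1},\qquad
\bR_{t+1}:=\bR_t-\eta_t\bS_t^\top\bL_t(\bL_t^\top\bL_t)^{-1}.\label{eq:update}
\end{align}

\paragraph{Stepsize schedules.} Define $N_t\ge0$ by
\begin{align}
N_t^2:=\|\bS_t\bR_t(\bR_t^\top\bR_t)^{-1/2}\|_\fro^2+\|\bS_t^\top\bL_t(\bL_t^\top\bL_t)^{-1/2}\|_\fro^2=\|\bS_t\bP_{\bR_t}\|_\fro^2+\|\bP_{\bL_t}\bS_t\|_\fro^2.\label{eq:N}
\end{align}
Polyak's stepsize and the geometrically decaying stepsize are, respectively,
\begin{align}
\eta_t^{\mathsf P}:=\frac{f(\bX_t)-f(\bX_\star)}{N_t^2}\qquad\text{and}\qquad\eta_t^{\mathsf G}:=\frac{\lambda q^t}{N_t}.\label{eq:stepsizes}
\end{align}
If $N_t=0$, both search directions in \eqref{eq:update} vanish, and it is understood that $\bF_{t+1}=\bF_t$.

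\section{Theoretical Guarantees}\label{sec:guarantees}

\subsection{Geometric assumptions}\label{sec:assumptions}

The conditions on $f:\RR^{n_1\times n_2}\to\RR$ are those of \cite{TMC21b}. Let $L,\mu>0$ and $\xi\ge0$.

\begin{definition}[Restricted Lipschitz continuity]
We call $f$ rank-$r$ restricted $L$-Lipschitz if $|f(\bX_1)-f(\bX_2)|\le L\|\bX_1-\bX_2\|_\fro$ whenever $\rank(\bX_1-\bX_2)\le2r$.
\end{definition}

\begin{definition}[Restricted sharpness]
We call $f$ $\xi$-approximately rank-$r$ restricted $\mu$-sharp if $f(\bX)-f(\bX_\star)\ge\mu\|\bX-\bX_\star\|_\fro-\xi$ whenever $\rank(\bX)\le r$. When $\xi=0$, we call $f$ rank-$r$ restricted $\mu$-sharp.
\end{definition}

When both conditions hold, we put $\chi_f:=L/\mu$. Testing them on large multiples of $\bX_\star$ shows that $\chi_f\ge1$.

\subsection{Main results}

Fix any $q$ with $\sqrt{1-0.3/\chi_f^2}\le q<1$, and set
\begin{align}
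D_t:=q^t\,\frac{0.02\,\sigma}{\chi_f},\qquad \lambda:=c\,\frac{0.02\,\sigma}{\chi_f^2},\qquad c:=\sqrt{\frac{\sqrt2-1}{2}}=0.4550\ldots\label{eq:parameters}
\end{align}

\begin{theorem}[Exact convergence]\label{thm:exact}
Let $f$ be convex, rank-$r$ restricted $L$-Lipschitz and rank-$r$ restricted $\mu$-sharp, and let $\dist(\bF_0,\bF_\star)\le0.02\sigma/\chi_f$. With either schedule in \eqref{eq:stepsizes}, the iterates \eqref{eq:update} are well defined, and for all $t\ge0$,
\[
\dist(\bF_t,\bF_\star)\le D_t\qquad\text{and}\qquad\|\bL_t\bR_t^\top-\bX_\star\|_\fro\le1.5D_t.
\]
\end{theorem}

The choice $q^2=1-0.16/\chi_f^2$ gives exactly \cite[Theorem 1]{TMC21b}. The proof is in Appendices~\ref{app:lemmas} and~\ref{app:exact}. The same two lemmas also cover approximate sharpness, as we show in Appendix~\ref{app:noisy}.

\begin{theorem}[Approximate convergence]\label{thm:noisy}
Let $f$ be convex, rank-$r$ restricted $L$-Lipschitz and $\xi$-approximately rank-$r$ restricted $\mu$-sharp with $\xi\le10^{-3}\sigma\mu/\chi_f$, and let $\dist(\bF_0,\bF_\star)\le0.02\sigma/\chi_f$. With the stepsizes $\eta_t^{\mathsf G}$, the iterates \eqref{eq:update} are well defined, and for all $t\ge0$,
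\[
\dist(\bF_t,\bF_\star)\le\max\{D_t,20\xi/\mu\}\qquad\text{and}\qquad\|\bL_t\bR_t^\top-\bX_\star\|_\fro\le\max\{1.5D_t,30\xi/\mu\}.
\]
\end{theorem}

Here the choice $q^2=1-0.13/\chi_f^2$ gives exactly \cite[Theorem 2]{TMC21b}.

\begin{remark}[The matrix error is not monotone]\label{rem:example}
One might hope to bypass \eqref{eq:dist} by showing that $\|\bX_t-\bX_\star\|_\fro$ contracts at each step. This fails arbitrarily close to $\bX_\star$. Take $n_1=2$, $n_2=r=1$ and $\bX_\star=(1,0)^\top$, and let $f(\bX)=\max\{|3v-2u|,|u|/2\}$, where $\bX-\bX_\star=(u,v)^\top$. This is a norm of $\bX-\bX_\star$, so Theorem~\ref{thm:exact} applies. At $u=v=\delta>0$ we have $\bS_t=(-2,3)^\top$ and $N_t^2=17+O(\delta)$. One Polyak step changes the error from $\delta(1,1)^\top$ to $\frac{\delta}{17}(21,14)^\top+O(\delta^2)$, which is longer for small $\delta$.
\end{remark}

\section{Discussions}\label{sec:discussion}

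The local theory of \texttt{ScaledSM} follows from the identity \eqref{eq:identity}, read once in an explicit factorization and once in an arbitrary nearby one. Since no hypothesis has changed, the applications to robust matrix sensing and quadratic sampling in \cite{TMC21b} follow as they do there. Our comparison between the weighted distance and the matrix error is local, whereas the Procrustes bound of \cite{TMC21a} is global; the convergence theorems need only the local statement. The comparison involves neither the loss nor the algorithm, so it may also shorten other analyses that use the distance \eqref{eq:dist}.

\begin{thebibliography}{DDMP18}

\bibitem[CCD+21]{CCD21}
V.~Charisopoulos, Y.~Chen, D.~Davis, M.~D\'iaz, L.~Ding, and D.~Drusvyatskiy.
Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence.
\emph{Foundations of Computational Mathematics}, 2021.

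\bibitem[DDMP18]{DDMP18}
D.~Davis, D.~Drusvyatskiy, K.~J. MacPhee, and C.~Paquette.
Subgradient methods for sharp weakly convex functions.
\emph{Journal of Optimization Theory and Applications}, 179:962--982, 2018.

\bibitem[DJ22]{DJ22}
D.~Davis and T.~Jiang.
A linearly convergent Gauss-Newton subgradient method for ill-conditioned problems.
arXiv:2212.13278, 2022.

\bibitem[DJL25]{DJL25}
M.~D\'iaz, L.~Jiang, and A.~G. Labassi.
Preconditioned subgradient method for composite optimization: overparameterization and fast convergence.
arXiv:2509.11486, 2025.

\bibitem[GCV25]{GCV25}
P.~Giampouras, H.~Cai, and R.~Vidal.
Guarantees of a preconditioned subgradient algorithm for overparameterized asymmetric low-rank matrix recovery.
In \emph{International Conference on Machine Learning}, 2025. arXiv:2410.16826.

\bibitem[Gof77]{Gof77}
J.-L. Goffin.
On convergence rates of subgradient optimization methods.
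\emph{Mathematical Programming}, 13(1):329--347, 1977.

\bibitem[LH26]{LH26}
Z.~Li and M.~Huang.
Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity.
arXiv:2604.00060, 2026.

\bibitem[LZSV20]{LZSV20}
X.~Li, Z.~Zhu, A.~M.-C. So, and R.~Vidal.
Nonconvex robust low-rank matrix recovery.
\emph{SIAM Journal on Optimization}, 30(1):660--686, 2020.

\bibitem[MLC21]{MLC21}
C.~Ma, Y.~Li, and Y.~Chi.
Beyond Procrustes: Balancing-free gradient descent for asymmetric low-rank matrix sensing.
\emph{IEEE Transactions on Signal Processing}, 69:867--877, 2021.

\bibitem[Pol69]{Pol69}
B.~T. Polyak.
Minimization of unsmooth functionals.
\emph{USSR Computational Mathematics and Mathematical Physics}, 9(3):14--29, 1969.

\bibitem[Ste73]{Ste73}
G.~W. Stewart.
Error and perturbation bounds for subspaces associated with certain eigenvalue problems.
\emph{SIAM Review}, 15(4):727--764, 1973.

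\bibitem[TBS+16]{TBS16}
S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht.
Low-rank solutions of linear matrix equations via Procrustes flow.
In \emph{International Conference on Machine Learning}, pages 964--973, 2016.

\bibitem[TMC21a]{TMC21a}
T.~Tong, C.~Ma, and Y.~Chi.
Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent.
\emph{Journal of Machine Learning Research}, 22(150):1--63, 2021.

\bibitem[TMC21b]{TMC21b}
T.~Tong, C.~Ma, and Y.~Chi.
Low-rank matrix recovery with scaled subgradient methods: Fast and robust convergence without the condition number.
\emph{IEEE Transactions on Signal Processing}, 69, 2021. arXiv:2010.13364.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:lemmas}

We consider one iteration, drop the index $t$, and mark the next iterate by $+$. Write
\[
\bE:=\bX-\bX_\star,\qquad d:=\dist(\bF,\bF_\star),\qquad g:=f(\bX)-f(\bX_\star).
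\]
For any $\bQ\in\GL(r)$, put
\[
\bU:=\bL\bQ\bSigma_\star^{-1/2},\quad \bV:=\bR\bQ^{-\top}\bSigma_\star^{-1/2},\quad
\bA:=(\bU-\bU_\star)\bSigma_\star,\quad \bB:=(\bV-\bV_\star)\bSigma_\star,
\]
and let $e:=(\|\bA\|_\fro^2+\|\bB\|_\fro^2)^{1/2}$. Definition \eqref{eq:dist} says that $d=\inf_{\bQ}e$. Since $\bX=\bU\bSigma_\star\bV^\top$, we have the identity \eqref{eq:identity}, that is, $\bE=\bA\bV_\star^\top+\bU\bB^\top$. Moreover,
\begin{align}
\|\bU-\bU_\star\|_\op\le\|\bA\|_\fro/\sigma\qquad\text{and}\qquad\|\bV-\bV_\star\|_\op\le\|\bB\|_\fro/\sigma.\label{eq:near}
\end{align}

\begin{lemma}\label{lem:compare}
If $d\le0.02\sigma$, then $0.97\,d\le\|\bE\|_\fro\le1.5\,d$.
\end{lemma}

\begin{proof}
For every $\bQ$, \eqref{eq:identity} and \eqref{eq:near} give $\|\bE\|_\fro\le\|\bA\|_\fro+\|\bU\|_\op\|\bB\|_\fro\le\sqrt2(1+e/\sigma)e$. Letting $e\to d$ proves the upper bound. In particular, $\|\bE\|_\fro\le0.03\sigma$.

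For the lower bound, take $\bQ:=\bR^\top\bV_\star\bSigma_\star^{-1/2}$. It is invertible because $\bL\bQ\bSigma_\star^{1/2}=\bU_\star\bSigma_\star+\bE\bV_\star$ has rank $r$ when $\|\bE\|_\fro<\sigma$. For this choice $\bV^\top\bV_\star=\bI$, so $\bB^\top\bV_\star=\bm{0}$ and the two terms in \eqref{eq:identity} are orthogonal:
\[
\|\bE\|_\fro^2=\|\bA\|_\fro^2+\|\bU\bB^\top\|_\fro^2.
\]
Hence $\|\bA\|_\fro\le0.03\sigma$, and by \eqref{eq:near} the singular values of $\bU$ are at least $0.97$. The same display now gives $\|\bE\|_\fro\ge0.97e\ge0.97d$.
\end{proof}

\begin{lemma}\label{lem:step}
Under the assumptions on $f$ in either theorem, suppose that $d\le0.02\sigma/\chi_f$. Then $\bL$ and $\bR$ have full column rank, $N\le\sqrt2L$, and the update \eqref{eq:update} with any stepsize $\eta\ge0$ satisfies
\begin{align}
d_+^2\le d^2-2\eta\,(g-0.1\mu d)+1.05\,\eta^2N^2.\label{eq:step}
\end{align}
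\end{lemma}

\begin{proof}
Take any $\bQ$ with $\epsilon:=e/\sigma\le1/2$. By \eqref{eq:near}, every singular value $s$ of $\bU$ or $\bV$ satisfies $|1-s|\le\epsilon$, so $\bL$ and $\bR$ have full column rank. Also $|s^{-1}-s|=|1-s|(1+s^{-1})\le3\epsilon$, and therefore
\begin{align}
\|\tilde\bU-\bU\|_\op\le3\epsilon,\qquad\|\tilde\bV-\bV_\star\|_\op\le\|\tilde\bV-\bV\|_\op+\epsilon\le4\epsilon.\label{eq:scalar}
\end{align}

For every $\bM$ of rank at most $2r$, the subgradient inequality gives
\begin{align}
\langle\bS,\bM\rangle\le f(\bX+\bM)-f(\bX)\le L\|\bM\|_\fro.\label{eq:lip}
\end{align}
Taking $\bM=\bS\bP_{\bR}$ and $\bM=\bP_{\bL}\bS$ shows that both have Frobenius norm at most $L$. Thus $N\le\sqrt2L$.

We use the same $\bQ$ for the next iterate. Since $\tilde\bV=\tilde\bR\bQ\bSigma_\star^{1/2}$ and $\tilde\bU=\tilde\bL\bQ^{-\top}\bSigma_\star^{1/2}$, the update reads
\begin{align}
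(\bA_+,\bB_+)=(\bA,\bB)-\eta\,(\bS\tilde\bV,\bS^\top\tilde\bU),\qquad\text{with}\quad
\|\bS\tilde\bV\|_\fro^2+\|\bS^\top\tilde\bU\|_\fro^2\le\frac{N^2}{(1-\epsilon)^2}.\label{eq:coordinates}
\end{align}
The bound holds because $\tilde\bV=\bP_{\bR}\tilde\bV$ and $\tilde\bU=\bP_{\bL}\tilde\bU$ have spectral norm at most $1/(1-\epsilon)$. By \eqref{eq:identity},
\[
\langle\bS\tilde\bV,\bA\rangle+\langle\bS^\top\tilde\bU,\bB\rangle=\langle\bS,\bE\rangle-\langle\bS,\bW\rangle,\qquad
\bW:=\bA(\bV_\star-\tilde\bV)^\top+(\bU-\tilde\bU)\bB^\top.
\]
Convexity gives $\langle\bS,\bE\rangle\ge g$. The matrix $\bW$ has rank at most $2r$, and $\|\bW\|_\fro\le4\epsilon\|\bA\|_\fro+3\epsilon\|\bB\|_\fro\le5\epsilon e$ by \eqref{eq:scalar} and Cauchy--Schwarz. So $\langle\bS,\bW\rangle\le5L\epsilon e$ by \eqref{eq:lip}. Expanding the square in \eqref{eq:coordinates},
\[
d_+^2\le\|\bA_+\|_\fro^2+\|\bB_+\|_\fro^2\le e^2-2\eta\,(g-5L\epsilon e)+\frac{\eta^2N^2}{(1-\epsilon)^2}.
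\]
The quantities $d_+$, $g$ and $N$ do not depend on $\bQ$, so we may let $e\to d$. In the limit $\epsilon\le0.02/\chi_f$, whence $5L\epsilon\le0.1\mu$ and $(1-\epsilon)^{-2}\le1.05$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

By induction, it suffices to show that $d\le D:=D_t$ implies $d_+\le qD$. The bound on the matrix error then follows from Lemma~\ref{lem:compare}.

Sharpness and Lemma~\ref{lem:compare} give $g\ge0.97\mu d$, so $g-0.1\mu d\ge0.89g$. If $N=0$, then $d_+=d$, and \eqref{eq:step} with $\eta=1$ forces $g=d=0$. Otherwise, put $\tau:=\eta N$ and $p:=g/N$. Lemma~\ref{lem:step} yields
\begin{align}
d_+^2\le d^2-1.78\,\tau p+1.05\,\tau^2,\qquad\text{where}\quad p\ge\frac{0.97\mu d}{\sqrt2L}\ge\frac{0.68\,d}{\chi_f}.\label{eq:recursion}
\end{align}

\subsection{Convergence with Polyak's stepsizes}

Here $\tau=p$, so \eqref{eq:recursion} gives $d_+^2\le d^2-0.73p^2\le(1-0.33/\chi_f^2)\,d^2\le q^2D^2$.

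\subsection{Convergence with geometrically decaying stepsizes}

Here $\tau=\lambda q^t=cD/\chi_f$. Since $1.78\cdot0.68\,c\ge0.55$ and $1.05c^2\le0.22$, \eqref{eq:recursion} gives
\[
d_+^2\le d^2-\frac{0.55\,dD-0.22\,D^2}{\chi_f^2}.
\]
The right-hand side is convex in $d\in[0,D]$. Its values at the endpoints are $0.22D^2/\chi_f^2$ and $(1-0.33/\chi_f^2)D^2$, and both are at most $q^2D^2$.\qed

\section{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

Let $D:=D_t$ and $K:=\max\{D,20\xi/\mu\}$, and assume inductively that $d\le K$. The condition on $\xi$ gives $K\le0.02\sigma/\chi_f$, so both lemmas apply. We claim that
\begin{align}
d_+^2\le K^2-0.3D^2/\chi_f^2.\label{eq:claim}
\end{align}
This implies $d_+\le qD$ if $K=D$, and $d_+\le20\xi/\mu$ otherwise. It therefore closes the induction, and Lemma~\ref{lem:compare} supplies the bound on the matrix error. We prove \eqref{eq:claim} in two cases.
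\begin{enumerate}
\item Suppose that $d\le K/3$. The triangle inequality in \eqref{eq:coordinates}, with $e\to d$, gives $d_+\le d+\lambda q^t/0.98\le(1/3+0.47)K$; this bound is trivial if $N=0$. Hence $d_+^2\le0.7K^2$, which implies \eqref{eq:claim}.
\item Suppose that $K/3<d\le K$. Approximate sharpness and Lemma~\ref{lem:compare} give $g-0.1\mu d\ge\mu(0.87d-0.05K)>0$. If $N$ were zero, then $d_+=d$ would contradict \eqref{eq:step} with $\eta=1$. So $0<N\le\sqrt2L$, and $2\eta\mu\ge\sqrt2cD/\chi_f^2\ge0.64D/\chi_f^2$. By \eqref{eq:step},
\[
d_+^2\le d^2-\frac{0.64\,D\,(0.87d-0.05K)-0.22\,D^2}{\chi_f^2}.
\]
The right-hand side increases with $d$ for $d\ge K/3$. At $d=K$ it is at most $K^2-(0.64\cdot0.82-0.22)D^2/\chi_f^2$, which proves \eqref{eq:claim}.\qed
\end{enumerate}

\end{document}
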